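\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\eps}{\epsilon}

\title{Learning Structural Sensitivity Indices under Arbitrary Input Dependence: The Exact Exponent of the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trigger index and the Shapley effect measure the relevance of an input through the predictive loss of random predictor subsets. We determine, on the exponential scale, how many observations are needed to learn them, for every distribution of $p$ categorical inputs and an arbitrary bounded response. The answer is $e^{\R p}$, where the \emph{redundancy} $\R$ is the largest rate of an erasure-correcting code carried by the inputs. A single estimator, which is told nothing about the input distribution, succeeds with $e^{(\R+\eps)p}$ observations. With $e^{(\R-\eps)p}$ observations every estimator fails, once we allow a subexponential selection bias and a fixed number of dummy inputs, neither of which increases $\R$. In this sense error correction among the inputs is the only source of the curse of dimensionality. The proof rests on a structure theorem: up to small errors on the exponential scale, every input distribution is generated by Lipschitz maps from Gaussian noise and a message of rate $\R$. We show that $\R=0$ for broad classes of nonlinear structural equation models.
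\end{abstract}

\section{Introduction}

Global Sensitivity Analysis (GSA) asks which inputs of a system matter for its output. When the system can be run at chosen input values, a sensitivity index is an integral, and Monte Carlo methods estimate it in any dimension. Observational data are less generous. The response is seen only at the recorded points, the inputs are dependent, and their distribution is unknown.

For this setting \citet{vannucci}, building on \citet{becker}, proposed the trigger index. It records how much the best predictive loss changes when one input is added to, or removed from, a random subset of predictors. The Shapley effect \citep{owen} is built from the same losses. Vannucci proves consistency for a fixed number $p$ of inputs, assuming a learner that is consistent on every subset, and leaves open a systematic account of the role of dependence and redundancy among the predictors. We address the statistical side of that question: \emph{which forms of dependence prevent these indices from being learned in high dimension?}

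Two lines of work give sufficient conditions. The first studies consistency and efficiency for fixed $p$ \citep{williamson,benard}. The second shows that functions which are stable under noise are close to polynomials of low degree. This goes back to \citet{lmn} for independent inputs. \citet{bizeul} treat Lipschitz functions of log-concave inputs, and \citet{cgmv} treat binary inputs all of whose conditional distributions satisfy a Poincar\'e inequality. Such conditions can give polynomial sample sizes, but a hidden class variable or a few deterministic relations may violate them. We know of no earlier necessary and sufficient condition.

In this paper we attach to every sequence of distributions of $p$ categorical inputs a number $\R\ge0$, its redundancy. Roughly, $\R p$ is the largest entropy of a function of the inputs that can still be recovered after a small random fraction of them has been erased. We prove two results.
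\begin{enumerate}
\item One estimator learns all $p$ trigger indices and Shapley effects from $e^{(\R+\eps)p}$ observations, for every input distribution and every bounded response (Theorem~\ref{thm:upper}). For the trigger index we require only that its denominator does not vanish.
\item With $e^{(\R-\eps)p}$ observations no estimator succeeds, if the input distribution may be reweighted by a factor $e^{o(p)}$ and a fixed number of dummy inputs is appended (Theorem~\ref{thm:lower}).
\end{enumerate}
The modifications in the second result do not increase $\R$, so the bounds match. Redundancy differs from strength of dependence and from entropy: it vanishes for independent inputs, and also for many models with deterministic mechanisms and hidden confounders.

The main difficulty is that the input distribution is unknown. For a given distribution, the absence of codes implies that few responses can be told apart from incomplete inputs. One must also show that there are few distributions without codes, although the definition supplies no parametrization of them. This is the content of Theorem~\ref{thm:structure} and Lemma~\ref{lem:dominate}.

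Section~\ref{sec:background} recalls the indices and some standard tools. Section~\ref{sec:redundancy} defines redundancy and proves the structure theorem. Section~\ref{sec:learning} constructs the estimator and proves both bounds. Section~\ref{sec:scenarios} computes $\R$ for several dependency structures, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Sensitivity Indices Based on Predictor Subsets}
\label{sec:background}

Let $X$ have law $\mu$ on $\X=\{1,\dots,s\}^p$, where $s\ge2$ is fixed. Let $|Y|\le1$ and $f=\E[Y\mid X]$. For an inclusion vector $\gamma\in\{0,1\}^p$, write $X_\gamma$ for the included inputs, and put
\[
f_\gamma=\E[Y\mid X_\gamma],\qquad q^*(\gamma)^2=\E(Y-f_\gamma)^2 .
\]
Let $\gamma^{(i)}$ be $\gamma$ with coordinate $i$ flipped, and let $\E_t$ denote expectation over $\gamma$ with independent Bernoulli$(t)$ coordinates. The trigger index and the unnormalized Shapley effect are
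\begin{equation}
T^s_{X_i}=\frac{\E_\gamma\big(q^*(\gamma^{(i)})-q^*(\gamma)\big)^2}{4\,\Var_\gamma\, q^*(\gamma)},
\qquad
\phi_i=\int_0^1\E_t\big|q^*(\gamma^{(i)})^2-q^*(\gamma)^2\big|\,dt .
\label{eq:indices}
\end{equation}
Under $\E_\gamma$ the size of $\gamma$ is uniform on $\{2,\dots,p-1\}$, and $\gamma$ is uniform given its size. Under $\int_0^1\E_t\,dt$ the size is uniform on $\{0,\dots,p\}$. The two laws differ by $3/(p+1)$ in total variation, so we may interchange them in asymptotic statements.

A \emph{metamodel} is a family $g=(g_\gamma)$ of functions of $X_\gamma$ with values in $[-1,1]$. Its excess risk is
\[
\mathcal E(g)=\int_0^1\E_t\,\E(g_\gamma-f_\gamma)^2\,dt .
\]

We write $D$, $I$ and $H$ for relative entropy, mutual information and entropy, and $\|\cdot\|_1$ for the $\ell^1$ norm of a signed measure. Constants may depend on $s$. In the lemmas and in Theorem~\ref{thm:structure}, ``for large $p$'' refers to a threshold that depends only on the stated constants, never on $\mu$. We use four standard facts.
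\begin{enumerate}
\item[(F1)] For $z>0$, we have $P(\log\frac{dP}{dQ}>z)\le (D(P\|Q)+1)/z$ and $P(\log\frac{dP}{dQ}<-z)\le e^{-z}$.
\item[(F2)] A Hamming ball of radius $\alpha p$, over at most $s+1$ symbols, has at most $e^{b(\alpha)p}$ points, where $b(\alpha)\to0$ as $\alpha\to0$.
\item[(F3)] If a set has probability at least $e^{-2\alpha p}$ under a product measure with $p$ factors, its Hamming neighborhood of radius $2\sqrt\alpha\,p$ has probability at least $1-e^{-2\alpha p}$. This is the blowing-up lemma \citep{marton}, in the form given by the bounded differences inequality.
\item[(F4)] Let $\g$ be the standard Gaussian law on $\mathbb R^d$, let $P_t$ be the Ornstein--Uhlenbeck semigroup with generator $\Delta-y\cdot\nabla$, and let $J(\pi\|\rho)=\int|\nabla\log\frac{d\pi}{d\rho}|^2d\pi$. Then $D(\pi\|\g)\le\frac12J(\pi\|\g)$, and $J(\pi P_t\|\g)$ is nonincreasing in $t$. If $\rho$ is a finite mixture of translates of $\g$ and $D(\pi\|\rho)<\infty$, then
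\[
D(\pi\|\rho)-D(\pi P_h\|\rho P_h)=\int_0^hJ(\pi P_t\|\rho P_t)\,dt .
\]
The same identity holds for a Langevin semigroup with smooth Lipschitz drift and its invariant law $\rho$ \citep{bgl,ccsw}.
\end{enumerate}

\section{Redundancy of the Inputs}
\label{sec:redundancy}

\subsection{Codes Carried by the Inputs}

Let $K_\tau$ be the channel that replaces each coordinate of $x\in\X$ by a blank, independently with probability $\tau\in(0,1)$. Its output is the pair $(\gamma,x_\gamma)$ with $\gamma$ drawn as in $\E_{1-\tau}$. We call it a \emph{masked vector}.

\begin{definition}[Redundancy]
Let $0<\eta<1/2$. A \emph{$(\tau,\eta)$-code of size $N$} for $\mu$ consists of disjoint sets $C_1,\dots,C_N\subset\X$ with $\mu(C_m)\ge e^{-\eta p}/N$, and a possibly randomized decoder that, for every $x\in C_m$, recovers $m$ from the output of $K_\tau(\cdot\mid x)$ with probability at least $1-\eta$. Let $N_\mu(\tau,\eta)$ be the largest such $N$. The \emph{redundancy} of a sequence $(\mu_p)$ is
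\[
\R=\sup_{\tau}\ \inf_{\eta}\ \limsup_{p\to\infty}\ \frac1p\log N_{\mu_p}(\tau,\eta)\ \in[0,\log s].
\]
\end{definition}

The number $N_\mu(\tau,\eta)$ is nonincreasing in $\tau$ and nondecreasing in $\eta$. Moreover,
\begin{equation}
\nu\le e^{\delta p}\mu\quad\Longrightarrow\quad N_\nu(\tau,\eta)\le N_\mu(\tau,\eta+\delta).
\label{eq:selection}
\end{equation}
Thus a selection bias of size $e^{o(p)}$ does not increase $\R$. Neither does appending a fixed number of independent fair signs. Indeed, keep the heaviest section of each $C_m$ over the values of the signs. A fixed fraction of these sections share the same value, and they form a code for $\mu$.

Our first lemma turns information that survives erasure into a code.

\begin{lemma}
\label{lem:coding}
For every $\eta$ and $\eps\in(0,1)$ there is $\delta\in(0,\eps)$ such that the following holds for large $p$. Let $(U,X,V)$ have law $\pi$, where $X\in\X$ and $V$ is a masked vector. If
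\[
D(\pi_X\|\mu)\le\delta p,\qquad
\E\, D\big(\pi_{V\mid U,X}\,\|\,K_\tau(\cdot\mid X)\big)\le\delta p,\qquad
I(U;X\mid V)\le\delta p,
\]
then $I(U;X)\le\log N_\mu(\tau,\eta)+\eps p$.
\end{lemma}

\begin{proof}
Put $I=I(U;X)$, $\imath=\log[\pi(X|U)/\pi(X)]$, $\alpha=\sqrt\delta$ and $b=b(2\sqrt\alpha)$. We may assume $I\ge\eps p$. Since $\imath\le-\log\pi(X)$, we have $\PP(\imath>p\log s+z)\le e^{-z}$, and so
\[
I\le (I-\eps p/2)+p\log s\cdot\PP(\imath\ge I-\eps p/2)+1 .
\]
Hence $I-\eps p/2\le\imath\le2p\log s$ with probability at least $\eps/(3\log s)$. By (F1), with probability at least $1-7\alpha$,
\begin{equation}
\frac{\pi(X)}{\mu(X)},\quad
\frac{\pi(V|U,X)}{K_\tau(V|X)},\quad
\frac{\pi(X|U,V)}{\pi(X|V)},\quad
\frac{\pi(V|X)}{\pi(V|U,X)}\quad\text{are all at most }e^{\alpha p}.
\label{eq:four}
\end{equation}
For small $\delta$ there is therefore $r\ge I-\eps p/2$ such that the event $\mathsf E$, on which \eqref{eq:four} holds and $r\le\imath<r+1$, has probability $\beta\ge c(\eps)/p$. Define
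\begin{align*}
A_u&=\{v:\ \pi(v|u)\ge e^{r-2\alpha p}\pi(v)>0\},\\
\Gamma_u&=\{x:\ \pi(x|u)\le e^{r+1+\alpha p}\mu(x),\ \ K_\tau(A_u|x)\ge e^{-2\alpha p}\}.
\end{align*}
On $\mathsf E$ we have $V\in A_U$, because
\[
\frac{\pi(v|u)}{\pi(v)}=\frac{\pi(x|u)}{\pi(x)}\,\frac{\pi(v|u,x)}{\pi(v|x)}\,\frac{\pi(x|v)}{\pi(x|u,v)} .
\]
It follows that $\PP(\mathsf E\mid U,X)\le e^{\alpha p}K_\tau(A_U|X)$. The first condition defining $\Gamma_U$ holds on $\mathsf E$, so $\PP(\mathsf E,\,X\notin\Gamma_U)\le e^{-\alpha p}\le\beta/2$. The set $\mathcal U=\{u:\pi(\Gamma_u|u)\ge\beta/4\}$ thus has probability at least $\beta/4\ge e^{-\alpha p}$, and $\mu(\Gamma_u)\ge e^{-r-2\alpha p}$ for $u\in\mathcal U$.

Let $A_u^+$ be the Hamming neighborhood of $A_u$ of radius $2\sqrt\alpha\,p$. By (F3), $K_\tau(A_u^+|x)\ge1-e^{-2\alpha p}$ for $x\in\Gamma_u$. Markov's inequality gives $\PP(v\in A_U)\le e^{-r+2\alpha p}$ for each fixed $v$, and hence
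\[
\PP(v\in A_U^+\mid U\in\mathcal U)\le e^{-r+(3\alpha+b)p}.
\]
Take $\delta$ so small that $6\alpha+b<\min(\eta,\eps/2)$, and put $N=\lceil e^{r-(4\alpha+b)p}\rceil$. Draw $U_1,\dots,U_{2N}$ independently from the law of $U$ given $\mathcal U$. Decode $v$ as $m$ when $m$ is the only index with $v\in A^+_{U_m}$. For an input drawn from $\mu(\cdot\mid\Gamma_{U_m})$, the expected error probability is at most $5e^{-\alpha p}\le\eta/4$.

Fix a draw whose average error is at most $\eta/4$. At least $N$ indices have error at most $\eta/2$. For each of them, the points of $\Gamma_{U_m}$ with error at most $\eta$ form a set $C_m$ of mass at least $\frac12e^{-r-2\alpha p}\ge e^{-\eta p}/N$. These sets are disjoint because $\eta<1/2$. They form a code with $\log N\ge I-\eps p$.
\end{proof}

The next lemma counts the responses that can be distinguished from masked inputs when $\mu$ is given. Its exponentially small error will be essential.

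\begin{lemma}
\label{lem:responses}
For every $\tau,\eta$ and $\eps\in(0,1)$ there is $\delta\in(0,\eps)$ such that, for large $p$, every $\mu$ admits a set $\mathcal G_\mu$ of functions with $\log|\mathcal G_\mu|\le N_\mu(\tau,\eta)e^{\eps p}$ and
\[
\min_{g'\in\mathcal G_\mu}\|K_\tau(g\mu)-K_\tau(g'\mu)\|_1\le e^{-\delta p}\qquad\text{for all }g:\X\to[-1,1].
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of the chain $X_0,V_0,X_1,\dots,X_k$ in which $X_0\sim\mu$, $V_j\sim K_\tau(\cdot|X_j)$, and $X_{j+1}$ is drawn from the posterior $\mu(\cdot|V_j)$. The transition operator $\mathsf A$ of $(X_j)$ is self-adjoint on $L^2(\mu)$, with $\langle g,\mathsf Ag\rangle=\E\big(\E[g(X_0)|V_0]\big)^2\ge0$. Let $a(x,x')$ be the kernel of $\mathsf A^k$ with respect to $\mu$, and put $M=N_\mu(\tau,\eta)e^{\eps p/2}$. We claim that, for large $k$ and small $\delta_1$,
\begin{equation}
P\big(a(X_0,X_k)>M\big)\le e^{-\delta_1p}.
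\label{eq:kernel}
\end{equation}

Suppose not, and let $\pi$ be $P$ conditioned on this event, so that $D(\pi\|P)\le\delta_1p$. Under $\pi$, put $U=X_0$, $I_j=I(U;X_j)$ and
\[
c_j=\E D\big(\pi_{V_j|U,X_j}\|K_\tau(\cdot|X_j)\big),\qquad
c_j'=\E D\big(\pi_{X_{j+1}|U,V_j}\|\mu(\cdot|V_j)\big).
\]
The chain rule and convexity give $\sum_j(c_j+c_j')\le\delta_1p$. Since $I(U;V_j|X_j)\le c_j$ and $I_{j+1}\le I(U;V_j)+c_j'$,
\[
0\le I(U;X_j\mid V_j)\le I_j-I_{j+1}+c_j+c_j' .
\]
Summing, we find $j<k$ with $I(U;X_j|V_j)\le(\log s+1)p/k$, and we also get $I_j\ge I_k-\delta_1p$. Moreover
\[
I_k\ge\E_\pi\log a(X_0,X_k)-D(\pi_{X_0}\|\mu)-D(\pi_{X_k}\|\mu)\ge\log M-2\delta_1p .
\]
For large $k$ and small $\delta_1<\eps/12$, the triple $(U,X_j,V_j)$ contradicts Lemma~\ref{lem:coding} applied with $\eps/4$. This proves \eqref{eq:kernel}.

The self-adjoint operator with kernel $a\mathbf 1\{a\le M\}$ has norm at most $1$ and squared Hilbert--Schmidt norm at most $M$. Let $\Pi$ project onto its eigenvectors with eigenvalue of modulus above $e^{-\delta_1p}$. The rank of $\Pi$ is at most $Me^{2\delta_1p}$. Let $\mathcal G_\mu$ be a maximal set of functions $\X\to[-1,1]$ whose projections are $e^{-\delta_1p}$-separated. A volume comparison gives the required bound on its size.

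Given $g$, choose $g'\in\mathcal G_\mu$ so that $w=g-g'$ has $\|\Pi w\|\le e^{-\delta_1p}$. Since $|w|\le2$, \eqref{eq:kernel} gives $\langle w,\mathsf A^kw\rangle\le9e^{-\delta_1p}$. H\"older's inequality for the spectral measure of $w$ then yields
\[
\|K_\tau(w\mu)\|_1^2\le\langle w,\mathsf Aw\rangle\le4\langle w,\mathsf A^kw\rangle^{1/k}.
\]
We conclude with $\delta=\delta_1/(3k)$.
\end{proof}

\subsection{Generating the Inputs from a Message and Noise}

We now show that the codes account for essentially all the complexity of an input distribution. Identify the $s$ levels with the standard basis of $\mathbb R^s$. Then $\X\subset\mathbb R^d$ with $d=sp$, every point has $|x|^2=p$, and $|x-x'|^2$ is twice the Hamming distance.

\begin{theorem}[Structure of input distributions]
\label{thm:structure}
For every $\zeta\in(0,1)$ there is $\tau$ such that, for every $\eta$, there are $\Lambda$ and $k$ with the following property. For large $p$ and every $\mu$, there are random variables $(U,Z,X)$ with law $\pi$, where $Z\sim\mathcal N(0,I_{kp})$ is independent of $U$ and $X\in\X$, and $\Lambda$-Lipschitz maps $F_u:\mathbb R^{kp}\to[0,1]^d$, such that
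\[
D(\pi_X\|\mu)\le\zeta p,\qquad
\E|X-F_U(Z)|^2\le\zeta p,\qquad
I(U;X)\le\log N_\mu(\tau,\eta)+\zeta p .
\]
\end{theorem}

The idea is to run a Langevin diffusion from a random starting point $U$ until it has almost stopped forgetting $U$. What it still remembers is a code, and its position is a Lipschitz function of the driving noise if the drift is Lipschitz. The natural drift has no dimension-free Lipschitz bound, so we first modify the distribution. The modification is chosen to penalize exactly the error that it would otherwise introduce.

\begin{proof}
Put $a_0=4\sqrt{s/\zeta}$ and $A=ea_0$. Below, $C$ depends only on $s$ and $A$, and $h\le1$ is the reciprocal of a large integer chosen in Step~4. Let $\rho_a$ be the law of $aX'+\xi$, for independent $X'\sim\mu$ and $\xi\sim\g$. Then $\rho_aP_t=\rho_{ae^{-t}}$ and $\rho_a=e^{\Phi_a}\g$, where
\[
\Phi_a(y)=\log\E\exp\big(a\langle X',y\rangle-a^2p/2\big).
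\]
For $a\le A$ this function is smooth, convex and $A\sqrt p$-Lipschitz.

\emph{Step 1: choice of the amplitude.} The numbers $J(\rho_{Ae^{-jh}}\|\g)$, for $0\le j\le1/h$, lie in $[0,A^2p]$. So one of these laws $\rho=e^\Phi\g$ and its successor $\rho P_h=e^{\Phi'}\g$ satisfy $J(\rho\|\g)-J(\rho P_h\|\g)\le hA^2p$. Put
\[
S=(\Phi-P_h\Phi')/h .
\]
By (F4), $\int S\,d\rho=[D(\rho\|\g)-D(\rho P_h\|\g)]/h\ge J(\rho P_h\|\g)$. Thus
\begin{equation}
\int(|\nabla\Phi|^2-S)\,d\rho\le hA^2p .
\label{eq:generic}
\end{equation}
For any law $\nu$ with $J(\nu\|\g)<\infty$, we have $D(\nu\|\rho)=D(\nu\|\g)-\int\Phi\,d\nu$, and likewise at time $h$. Subtracting and using (F4) gives
\begin{equation}
0\le\frac1h\int_0^hJ(\nu P_t\|\rho P_t)\,dt\le J(\nu\|\g)-\int S\,d\nu .
\label{eq:key}
\end{equation}

\emph{Step 2: a nearby law with Lipschitz score.} Let
\[
\Psi(y)=\min_z\{\Phi(z)+|y-z|^2/(4h^2)\}
\]
be the Moreau envelope of $\Phi$, and let $\Psi'$ be that of $P_h\Phi'$. Both are smooth and $A\sqrt p$-Lipschitz, with $1/(2h^2)$-Lipschitz gradients. The minimizer is $z=y-2h^2\nabla\Psi(y)$, and $\nabla\Phi(z)=\nabla\Psi(y)$. The tangent inequalities for $\Phi$ at $z$ and at $y$ give, respectively,
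\[
h^2|\nabla\Psi|^2\le\Phi-\Psi\le h^2|\nabla\Phi|^2 .
\]
The same holds for $\Psi'$, so $|\Psi-\Psi'-hS|\le h^2A^2p$. Define
\[
\tilde\Phi=\Psi+h(\Psi-\Psi'),\qquad Q=\Phi-\tilde\Phi,\qquad
\tilde\rho\ \propto\ e^{\tilde\Phi}\g=e^{-Q}\rho .
\]
Then $|\nabla\tilde\Phi|^2\le|\nabla\Psi|^2+8hA^2p\le9A^2p$, and
\begin{equation}
|\nabla\Psi|^2-S-hA^2p\ \le\ Q/h^2\ \le\ |\nabla\Phi|^2-S+hA^2p .
\label{eq:Q}
\end{equation}
By Jensen's inequality,
\begin{equation}
0\le D(\tilde\rho\|\rho)\le\int Q\,d\rho-\int Q\,d\tilde\rho .
\label{eq:jensen}
\end{equation}
Equations \eqref{eq:generic}, \eqref{eq:Q} and \eqref{eq:jensen} give $\int Q\,d\tilde\rho\le\int Q\,d\rho\le2h^3A^2p$. The left inequality of \eqref{eq:Q} now yields
\begin{equation}
\int(|\nabla\tilde\Phi|^2-S)\,d\tilde\rho\le11hA^2p .
\label{eq:generic2}
\end{equation}
Also, \eqref{eq:key} with $\nu=\tilde\rho$ gives $\int S\,d\tilde\rho\le9A^2p$. Inserting this in \eqref{eq:Q} and \eqref{eq:jensen}, we obtain $D(\tilde\rho\|\rho)\le12h^2A^2p$.

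\emph{Step 3: the diffusion.} Let $U\sim\tilde\rho$, let $\beta$ be an independent Brownian motion, and solve
\[
dW_t=(\nabla\tilde\Phi(W_t)-W_t)\,dt+\sqrt2\,d\beta_t,\qquad W_0=U .
\]
The process is stationary. Let $\nu^u_t$ be the law of $W_t$ given $U=u$. Girsanov's theorem gives $D(\nu_1^u\|\delta_uP_1)\le9A^2p/4$. The log-density of $\delta_uP_1$ with respect to $\g$ is at most $d+|y|^2/2$. Integration by parts gives $\E|W_1|^2=d+\E\langle W_1,\nabla\tilde\Phi(W_1)\rangle$, so $\E|W_1|^2\le Cp$. Hence
\[
\E D(\nu_1^U\|\tilde\rho)\le\E D(\nu_1^U\|\g)\le Cp .
\]
By (F4) there is $T\in[1,1+1/h]$ with $\E J(\nu_T^U\|\tilde\rho)\le Chp$. Minkowski's inequality gives
\[
\E J(\nu_T^U\|\g)\le\int|\nabla\tilde\Phi|^2d\tilde\rho+C\sqrt h\,p .
\]
Average \eqref{eq:key} over $\nu=\nu_T^U$ and use \eqref{eq:generic2}. We find $t\in(0,h)$ with $\E J(\nu_T^UP_t\|\rho P_t)\le C\sqrt h\,p$. Put $W=e^{-t}W_T+\sqrt{1-e^{-2t}}\,\xi$ with a fresh $\xi\sim\g$, and write $\rho P_t=\rho_a$, where $a\in[a_0,A]$. We have shown that
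\begin{equation}
\E J(\pi_{W|U}\|\rho_a)\le C\sqrt h\,p,\qquad D(\pi_W\|\rho_a)\le Ch^2p .
\label{eq:W}
\end{equation}

\emph{Step 4: what is remembered is a code.} For some $\tau>0$ depending only on $s$ and $A$, the Gaussian laws $\mathcal N(ae_j,I_s)$, $1\le j\le s$, have a common component of mass $\tau$. The channel $x\mapsto\mathcal N(ax,I)$ is therefore $K_\tau$ followed by another channel. With input law $\mu$, this defines a Markov chain from an input, through a masked vector, to a point with law $\rho_a$. Starting from our $W$, draw $V$ and then $X$ by the reverse kernels of this chain. Then $I(U;X|V)=0$, and $D(\pi_X\|\mu)\le Ch^2p$.

Given $(U,X)$, the density of $W$ with respect to $\mathcal N(aX,I)$ is proportional to $d\pi_{W|U}/d\rho_a$. Given $(U,X,W)$, the law of $V$ is the same as in the forward chain. Data processing, the logarithmic Sobolev inequality in (F4), and \eqref{eq:W} give
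\[
\E D\big(\pi_{V|U,X}\|K_\tau(\cdot|X)\big)\le\E D\big(\pi_{W|U,X}\|\mathcal N(aX,I)\big)\le C\sqrt h\,p .
\]
Take $\delta$ from Lemma~\ref{lem:coding} with parameters $(\eta,\zeta)$, and choose $h$ with $C\sqrt h\le\delta$. The first and third claims of the theorem follow. The variational formula for relative entropy also gives $\frac14\E|W-aX|^2\le\delta p+\frac d2\log2\le d$, so that $\E|X-W/a|^2\le\zeta p/4$.

\emph{Step 5: the Lipschitz maps.} The drift has Lipschitz constant at most $\ell=1+2/h^2$. Let $\bar\beta$ interpolate $\beta$ linearly over $k'$ equal subintervals of $[0,T]$. Define $\bar W$ as we defined $W$, with $\bar\beta$ in place of $\beta$. By Gronwall's inequality,
\[
|W-\bar W|\le\sqrt2\,\ell e^{\ell T}\int_0^T|\beta_r-\bar\beta_r|\,dr,
\qquad\text{while}\qquad \E|\beta_r-\bar\beta_r|^2\le dT/k' .
\]
So $\E|W-\bar W|^2\le\zeta p/4$ for some $k'$ independent of $p$ and $\mu$. Let $Z$ consist of $\xi$ and the $k'$ normalized increments of $\beta$. Given $U=u$, Gronwall's inequality shows that $\bar W$ is a $(1+\sqrt{2T}e^{\ell T})$-Lipschitz function of $Z$. Let $F_u(Z)$ be the projection of $\bar W/a$ onto $[0,1]^d$. The second claim follows from the triangle inequality.
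\end{proof}

Theorem~\ref{thm:structure} describes only a part of $\mu$, whose mass may be exponentially small. Applying it repeatedly covers the whole.

\begin{lemma}
\label{lem:dominate}
For every $\eps\in(0,1)$ there is $\tau$ such that the following holds for every $\eta$, for large $p$, and for $1\le N\le s^p$. There is a family $\mathcal D$ of measures on $\X$, each of mass at most $e^{\eps p}$, with $\log|\mathcal D|\le Ne^{\eps p}$, such that every $\mu$ with $N_\mu(\tau,\eta)\le N$ satisfies $\|(\mu-\omega)_+\|_1\le1/p$ for some $\omega\in\mathcal D$.
\end{lemma}

\begin{proof}
Let $\alpha$ be small in terms of $\eps$, and apply Theorem~\ref{thm:structure} with $\zeta=\alpha^2$ and $\eta/2$. Truncating the Hermite expansion of a $\Lambda$-Lipschitz map $\mathbb R^{kp}\to[0,1]^d$ at degree $j$ costs at most $\Lambda^2d/j$ in squared $L^2$ norm. The truncations lie in a ball of radius $\sqrt d$ and dimension at most $d(kp+1)^j$. These maps therefore have an $L^2$-net $\mathcal F$ of radius $\sqrt{\zeta p}$, with $\log|\mathcal F|$ polynomial in $p$. For $F\in\mathcal F$ put
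\[
\omega_F(x)=\PP\big(|x-F(Z)|^2\le\alpha p\big).
\]
By (F2), $\omega_F$ has mass at most $e^{b(2\alpha)p}$. Put $M=Ne^{\eps p/2}$, and let $\mathcal D_0$ be the set of averages of $\lceil pM\rceil$ such measures.

We claim that every law $\nu$ with $N_\nu(\tau,\eta/2)\le N$ has $\|\nu\wedge\omega\|_1\ge e^{-2\alpha p}$ for some $\omega\in\mathcal D_0$. Take $\pi$ from Theorem~\ref{thm:structure} for $\nu$, and let $F_u'\in\mathcal F$ approximate $F_u$. Consider the event
\[
\mathsf E=\big\{\pi(X|U)\le M\pi(X),\quad \pi(X)\le e^{\alpha p}\nu(X),\quad |X-F_U'(Z)|^2\le\alpha p\big\}.
\]
By (F1), the first condition fails with probability at most $(\log N+\zeta p+1)/\log M\le1-2c$, where $c=\eps/(8\log s+8)$. The other two fail with probability at most $6\alpha\le c$. Thus $\PP(\mathsf E)\ge c$.

Let $w_u(x)=\PP(X=x,\mathsf E\mid U=u)$ and $\bar w=\E w_U$. Then $w_u\le\omega_{F'_u}$, $w_u\le M\pi_X$ and $\bar w\le e^{\alpha p}\nu$. The average $\hat w$ of $\lceil pM\rceil$ independent copies of $w_U$ has $\Var\,\hat w(x)\le\pi(x)^2/p$. Some realization therefore has $\|\hat w-\bar w\|_1\le p^{-1/2}$. The corresponding $\omega\in\mathcal D_0$ dominates $\hat w$, so $\|\nu\wedge\omega\|_1\ge e^{-\alpha p}(c-p^{-1/2})$. This proves the claim.

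Now let $N_\mu(\tau,\eta)\le N$, and choose $\omega_1,\omega_2,\ldots\in\mathcal D_0$ successively. As long as $(\mu-\omega_1-\dots-\omega_j)_+$ has mass above $1/p$, its normalization $\nu$ is at most $p\mu$. By \eqref{eq:selection} the claim applies to $\nu$, and some $\omega_{j+1}$ removes mass at least $e^{-2\alpha p}/p$. We may therefore take $\mathcal D$ to be the set of sums of $\lceil pe^{2\alpha p}\rceil$ members of $\mathcal D_0$. For small $\alpha$ it satisfies both size bounds.
\end{proof}

\paragraph{Relationship with existing methods}
Redundancy is a robust version of the common information of \citet{gacs} between $X$ and its masked copy. Lemma~\ref{lem:coding} follows the random coding arguments for common randomness \citep{ahlswede}, without independence across coordinates. Lemma~\ref{lem:responses} is an entropic form of the link between large eigenvalues and small nonexpanding sets found by \citet{abs}. The sampling step in Lemma~\ref{lem:dominate} is soft covering \citep{wyner}. Moreau envelopes have been used to smooth Langevin drifts by \citet{durmus}. The closest published decompositions that we know are those of \citet{austin} and \citet{eldan}, into concentrated and nearly product measures. Their numbers of components are controlled by dual total correlation and by gradient complexity. Both quantities can be of order $p$ already for independent pairs of correlated inputs, where $\R=0$.

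\section{Observational Sensitivity Analysis under Arbitrary Dependence}
\label{sec:learning}

\subsection{A Universal Metamodel}

Consider indices $\iota=(\tau_1,\eta_1,\tau_2,\eta_2,N)$, with the first four entries in $\{1/3,1/4,\dots,1/p\}$ and $N\in\{1,s,\dots,s^p\}$. There are at most $p^5$ of them. Let
\[
\mathcal P_\iota=\{\mu:\ N_\mu(\tau_1,\eta_1)\le N,\ N_\mu(\tau_2,\eta_2)\le N\}.
\]
Let $\mathcal H_\iota$ be a smallest set of metamodels that contains, for every $\mu\in\mathcal P_\iota$ and every response, some $g$ with $\mathcal E(g)\le5\tau_1$. It is finite, by compactness, and does not depend on the data.

Given $n$ independent training observations $(x_j,y_j)$, draw independent subsets $\gamma_j$ from the law $\int_0^1\E_t\,dt$. Let $\hat f$ minimize, over all $\iota$ and $g\in\mathcal H_\iota$,
\begin{equation}
\frac1n\sum_{j=1}^n\big(y_j-g_{\gamma_j}(x_j)\big)^2+4\sqrt{\frac{\log|\mathcal H_\iota|+p}{n}} .
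\label{eq:erm}
\end{equation}
Let $q(\gamma)$ be the root mean squared error of $\hat f_\gamma$ on $p^2$ further observations. As in \citet{vannucci}, define $\hat T^s_{X_i}$ by replacing $q^*$ with $q$ in \eqref{eq:indices}, and the moments with empirical moments over $L\ge p$ random subsets. Define $\hat\phi_i$ in the same way.

\paragraph{Consistency}
The essential point is that the libraries $\mathcal H_\iota$ are small.

\begin{lemma}
\label{lem:library}
For every $\tau_1,\eta_1$ and $\eps\in(0,1)$ there is $\tau_2$ such that, for every $\eta_2$, for large $p$ and for all $N$, we have $\log|\mathcal H_\iota|\le Ne^{\eps p}$.
\end{lemma}

\begin{proof}
Take $\delta$ from Lemma~\ref{lem:responses} with parameters $(\tau_1,\eta_1,\eps/3)$. Take $\tau_2$ and $\mathcal D$ from Lemma~\ref{lem:dominate} with $\delta/2$ in place of $\eps$. By monotonicity we may decrease $\tau_2$ to the reciprocal of an integer.

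For each $\omega\in\mathcal D$, select $\mu_1,\mu_2,\ldots\in\mathcal P_\iota$ for as long as a new choice can increase the mass of $\max_j(\mu_j\wedge\omega)$ by more than $1/p$. At most $pe^{\delta p/2}$ laws are selected. Given $\mu\in\mathcal P_\iota$, take the $\omega$ supplied by Lemma~\ref{lem:dominate}. Then $\|(\mu-\sum_j\mu_j)_+\|_1\le2/p$. For every $|f|\le1$ there is thus $|g|\le1$ with $\|f\mu-\sum_jg\mu_j\|_1\le2/p$.

In the $j$th term, replace $g$ by its approximant in $\mathcal G_{\mu_j}$. After applying $K_{\tau_1}$, the total change is at most $pe^{\delta p/2}e^{-\delta p}\le1/p$. The set $\{K_{\tau_1}(f\mu):\mu\in\mathcal P_\iota,\ |f|\le1\}$ therefore has a $(3/p)$-net of log-cardinality at most $2pNe^{\eps p/2}$.

Classify the pairs $(\mu,f)$ by the net points nearest to $K_{\tau_1}\mu$ and $K_{\tau_1}(f\mu)$. From each class choose one pair $(\mu',f')$, and take its subset regressions $(f'_\gamma)$ as a metamodel, with value $0$ where undefined. For any $(\mu,f)$ in the class, with subscripts on measures denoting marginals,
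\[
\E_\mu(f'_\gamma-f_\gamma)^2\le2\,\|(f\mu-f'\mu')_\gamma\|_1+2\,\|(\mu-\mu')_\gamma\|_1 .
\]
Further erasure contracts $\|\cdot\|_1$, so for $t\le1-\tau_1$ the right side has $\E_t$-mean at most $24/p$. The excess risk is at most $24/p+4\tau_1\le5\tau_1$, and the number of classes is at most $\exp(Ne^{\eps p})$.
\end{proof}

The trigger index is a ratio, and we need a uniform version of the positivity condition of \citet{vannucci}.

\begin{assumption}[Nondegenerate denominator]
\label{ass:den}
$\liminf_{p\to\infty}\Var_\gamma\,q^*(\gamma)>0$.
\end{assumption}

Assumption~\ref{ass:den} is not needed for the metamodel or for the Shapley effects.

\begin{theorem}
\label{thm:upper}
Let $(\mu_p)$ be any sequence of input laws, with redundancy $\R$, and let the responses be arbitrary with $|Y|\le1$. If $n\ge e^{(\R+\eps)p}$ for some $\eps>0$, then $\mathcal E(\hat f)\to0$ and $\max_i|\hat\phi_i-\phi_i|\to0$ in probability as $p\to\infty$. Under Assumption~\ref{ass:den}, also
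\[
\max_{i\le p}\big|\hat T^s_{X_i}-T^s_{X_i}\big|\to0\quad\text{in probability}.
\]
\end{theorem}

\begin{proof}
We may assume $\eps<1$. By Hoeffding's inequality, with probability at least $1-2p^5e^{-2p}$ every empirical risk in \eqref{eq:erm} is within its penalty of the true risk. On this event, for every $\iota$ with $\mu_p\in\mathcal P_\iota$,
\[
\mathcal E(\hat f)\le5\tau_1+8\sqrt{(\log|\mathcal H_\iota|+p)/n}.
\]
Fix $\tau_1$. By the definition of $\R$, there is $\eta_1$ with $N_{\mu_p}(\tau_1,\eta_1)\le e^{(\R+\eps/3)p}$ for large $p$. Take $\tau_2$ from Lemma~\ref{lem:library} with $\eps/3$, and choose $\eta_2$ in the same way as $\eta_1$. Then $\mu_p\in\mathcal P_\iota$ for an index with $\log|\mathcal H_\iota|\le se^{(\R+2\eps/3)p}=o(n)$. Since $\tau_1$ is arbitrary, $\mathcal E(\hat f)\to0$ in probability.

Put $e(\gamma)=\E(\hat f_\gamma-f_\gamma)^2\in[0,4]$, with the training sample held fixed. For $t\in[\alpha,1-\alpha]$, flipping a coordinate changes the probability of $\gamma$ by a factor of at most $1/\alpha$. Hence
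\[
\max_i\int_0^1\E_t\,e(\gamma^{(i)})\,dt\le8\alpha+\mathcal E(\hat f)/\alpha,
\]
and the left side also tends to zero. Hoeffding's inequality on the $p^2$ further observations gives $q(\gamma)^2=q^*(\gamma)^2+e(\gamma)+o_P(1)$, uniformly over the $2^p$ subsets. Since $(q-q^*)^2\le|q^2-q^{*2}|$ and both losses are bounded, replacing $q^*$ by $q$ changes every moment in \eqref{eq:indices} by $o_P(1)$, uniformly in $i$. The Monte Carlo errors are uniformly $o_P(1)$ by Hoeffding's inequality and $L\ge p$. Assumption~\ref{ass:den} lets us pass to the ratio.
\end{proof}

\subsection{A Matching Lower Bound}

Theorem~\ref{thm:upper} holds along every sequence, and so it holds uniformly over the families in the next theorem. Its exponent cannot be lowered there.

\begin{theorem}
\label{thm:lower}
Let $(\mu_p)$ have redundancy $\R>\eps>0$. There are $c>0$, an integer $\ell$, a sequence $\delta_p\to0$ and, for infinitely many $p$, finite families $\mathcal Q_p$ of joint laws with the following properties.
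\begin{enumerate}
\item[(a)] In each member the inputs are $X\sim\nu$, with $\nu\le e^{\delta_pp}\mu_p$, and independent fair signs $B_0,\dots,B_\ell$. Moreover $|Y|\le1$ and $\Var_\gamma\,q^*(\gamma)\ge1/100$.
\item[(b)] Every estimator $\hat T$ based on at most $e^{(\R-\eps)p}$ observations satisfies
\[
\max_{P\in\mathcal Q_p}P\big(|\hat T-T^s_{B_1}|\ge c\big)\ge\tfrac12-o(1).
\]
The same holds for the Shapley effect of $B_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are $\tau>0$ and $\eta_p\to0$ such that, for infinitely many $p$, $\mu_p$ has a $(\tau,\eta_p)$-code $C_1,\dots,C_N$ with $N\ge e^{(\R-\eps/2)p}$. Put $n=\lfloor e^{(\R-\eps)p}\rfloor$ and $z=n/N$. Fix an integer $k\ge2\log s/\eps$, so that $Nz^{k+1}\to0$.

\emph{The family.} For weights $w_m\in\{1,\dots,k+2\}$ and signs $\theta_m$, draw $M=m$ with probability proportional to $w_m$, and draw $X\sim\mu_p(\cdot\mid C_M)$. Then $\nu\le(k+2)e^{\eta_pp}\mu_p$. Let $\Theta$ be a sign with mean $\theta_M/w_M$ given all the inputs, and put
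\[
Y=\tfrac12\,(B_0+B_1\cdots B_\ell\,\Theta).
\]
Define priors $\Pi_0$ and $\Pi_1$, under which all weights and signs are independent and the signs are fair. Under $\Pi_b$, let $w_m-1$ be binomial$(k+1,\frac12)$ conditioned to have parity $b$. For any function $\psi$,
\[
\E_{\Pi_0}\psi(w)-\E_{\Pi_1}\psi(w)=2^{-k}\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}\psi(j+1).
\]
This vanishes for polynomials of degree at most $k$, and equals $2^{-k}/(k+2)$ for $\psi(w)=1/w$. The numbers $v_b=\E_{\Pi_b}(1/w)/\E_{\Pi_b}w$ are therefore different.

\emph{The priors cannot be distinguished.} Give the estimator a Poisson number of observations, with mean $2z\sum_mw_m\ge2n$. There are at least $n$ of them with probability $1-o(1)$. The counts of $(M,\Theta)=(m,\pm1)$ are sufficient, and they are independent Poisson variables with means $z(w_m\pm\theta_m)$. For one $m$, the probability of the counts $(i,j)$ is
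\[
e^{-2zw}z^{i+j}(w+\theta)^i(w-\theta)^j/(i!\,j!).
\]
Expand this in powers of $z$. The terms of order $r$ are polynomials in $w$ of degree at most $r$, and their absolute values, summed over $i$ and $j$, total at most $(4zw)^r/r!$. Terms of order at most $k$ have equal means under the two priors. The two mixture laws of the data are thus within $O(Nz^{k+1})=o(1)$ in total variation.

\emph{The indices are separated.} Put $v(\gamma)=\E(\E[\Theta|X_\gamma])^2$. Then
\[
q^*(\gamma)^2=\tfrac12-\tfrac14\gamma_{B_0}-\tfrac14\,v(\gamma)\,\gamma_{B_1}\cdots\gamma_{B_\ell}.
\]
We have $v(\gamma)\le\bar v:=\sum_mw_m^{-1}/\sum_mw_m$, and $\bar v\to v_b$ in probability under $\Pi_b$. For $t\ge1-\tau$, the decoder gives $\E_t[\bar v-v(\gamma)]\le4\eta_p$.

Flipping $\gamma_{B_1}$ matters only when $B_2,\dots,B_\ell$ are included, which has probability $t^{\ell-1}$. As $\ell$ grows, the probability measure $\ell t^{\ell-1}dt$ concentrates at $t=1$. Let $o_\ell(1)$ denote a term that tends to zero as $\ell\to\infty$, uniformly in everything else. Then
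\[
\ell\,\E_\gamma\big(q^*(\gamma^{(B_1)})-q^*(\gamma)\big)^2=\tfrac14\big(1-\sqrt{1-v_b}\big)^2+o_\ell(1)+o_P(1).
\]
All of $B_1,\dots,B_\ell$ are included with probability $1/(\ell+1)+O(1/p)$, so
\[
\Var_\gamma\,q^*(\gamma)=\tfrac14\big(2^{-1/2}-\tfrac12\big)^2+o_\ell(1)+O(1/p).
\]
The leading constant exceeds $1/100$. For a large fixed $\ell$, property (a) holds, and under the two priors $T^s_{B_1}$ lies, with probability $1-o(1)$, in two intervals a fixed distance apart. The same is true of $\phi_{B_1}$, since $\ell\phi_{B_1}=v_b/4+o_\ell(1)+o_P(1)$. An estimator violating (b) would distinguish the priors.
\end{proof}

\paragraph{Relationship with existing methods}
For a known input law, learnability is governed by metric entropy \citep{benedek}. In general a uniform entropy bound does not imply learnability when the law is unknown \citep{dudley}, which is why Lemma~\ref{lem:responses} alone does not give Theorem~\ref{thm:upper}. The lower bound uses Poissonization and moment matching, as in \citet{wu}. \citet{goldfeld} used capacity-achieving codes to show that smoothed entropy is hard to estimate. For the indices studied here, Theorem~\ref{thm:upper} shows that every exponentially hard example contains a code.

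Averaging over subsets is essential. Take uniform independent inputs, and use the construction above with singletons as the sets $C_m$ and $\ell=1$. Removing $B_1$ from the full model raises the squared loss by $\bar v/4$. This numerator of the total Sobol' index therefore cannot be learned from $e^{(\log s-\eps)p}$ observations, although $\R=0$ by Proposition~\ref{prop:local} below.

\section{Dependency Structures}
\label{sec:scenarios}

\textsc{Scenario 1: coded inputs.} Let $0<r<(1-\tau)\log s$. Shannon's theorem for the erasure channel provides $\lceil e^{rp}\rceil$ codewords whose maximal decoding error tends to zero. The uniform law on them has $\R\ge r$, and the size of its support gives $\R\le r$. Every exponent in $(0,\log s)$ thus occurs.

In the next two proofs, $P$ denotes the original model. Given a code, we let $M$ be uniform on $\{1,\dots,N\}$ and draw all other variables from $P(\cdot\mid X\in C_M)$, and we call the joint law $\pi$. We write $o(p)$ for a term $r$ with $\lim_{\eta\to0}\limsup_p|r|/p=0$. The definition of a code and Fano's inequality give, for the masked vector $V$,
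\begin{equation}
\E D\big(\pi(\cdot\mid M)\,\|\,P\big)\le\log N+o(p),\qquad H(M\mid V)=o(p).
\label{eq:fano}
\end{equation}

\medskip\noindent
\textsc{Scenario 2: arbitrary mechanisms with local noise.} Suppose that for every $\eps>0$ there is $\Delta$ with the following property for large $p$. There is a variable $G$, with at most $e^{\eps p}$ values, given which the inputs are functions of independent noise terms $\varepsilon$, each entering at most $\Delta$ inputs.

An input may depend on any number of noise terms, in any way. The scenario includes directed acyclic graphs in which every node, observed or hidden, has a bounded number of observed descendants, apart from $o(p)$ categorical root nodes. It also includes latent class models. Taking $G$ to be a sparse separating grid, it includes finite-range Markov random fields on lattice boxes, with any interaction strength.

\begin{proposition}
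\label{prop:local}
In Scenario 2, $\R=0$.
\end{proposition}

\begin{proof}
By \eqref{eq:fano} and the chain rule, $\E D(\pi_{\varepsilon|M,G}\|P_{\varepsilon|G})\le H(M|G)+o(p)$. Each noise term enters an unmasked input with probability at most $1-\tau^\Delta$. Shearer's inequality for relative entropy \citep{madiman} says that, for a product reference measure, restriction to a random set containing each coordinate with probability at most $\theta$ retains on average at most a fraction $\theta$ of the relative entropy. Hence
\[
H(M|G)-o(p)\le I(M;V\mid G)\le(1-\tau^\Delta)\big(H(M|G)+o(p)\big).
\]
So $H(M|G)=o(p)$ and $\log N\le\eps p+o(p)$.
\end{proof}

\noindent
\textsc{Scenario 3: nonlinear structural equations.} Let
\[
\Xi_j=g_j(\Xi_1,\dots,\Xi_{j-1})+\varepsilon_j,\qquad \varepsilon\sim\mathcal N(0,I_p),
\]
where the map $g$ and the solution map $\varepsilon\mapsto\Xi$ are $\kappa$-Lipschitz, with $\kappa$ independent of $p$. Let $X_j$ record which of $s$ intervals contains $\Xi_j$. This is a binned nonlinear version of the input models simulated by \citet{vannucci}. The graph may be complete, and neither the mechanisms nor the causal order is known.

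\begin{proposition}
In Scenario 3, $\R=0$.
\end{proposition}

\begin{proof}
We may take $\tau=1/B$ for an integer $B$. Put $\Xi^\sigma=\Xi+\sqrt\sigma\,\xi$, with independent standard Gaussian $\xi$. Under $P$, its Fisher information $J_\sigma$ is nonincreasing in $\sigma$ and at most $(1+\kappa)^2p$. As a Lipschitz image of a Gaussian, it satisfies the logarithmic Sobolev inequality $D\le\frac12(\kappa^2+\sigma)J$. Along the heat flow, relative entropy decreases at rate $J/2$. Integrating and using \eqref{eq:fano}, we get for $\sigma\le1$
\begin{equation}
H(M\mid\Xi^\sigma)\ge\frac{\sigma\log N}{\kappa^2+1}-o(p).
\label{eq:loss}
\end{equation}
Talagrand's Gaussian transport inequality also gives $W_2^2(\pi_\Xi,P_\Xi)\le2\kappa^2\eta p$.

Assign the coordinates independently to $B$ blocks. By \eqref{eq:fano}, some assignment has $\sum_bH(M\mid X_{\sim b})=o(p)$, where $X_{\sim b}$ omits block $b$. For $0<\sigma'<\sigma$, write $\Xi^\sigma=\Xi^{\sigma'}+\sum_b\xi_b$, with $\xi_b$ Gaussian of variance $\sigma-\sigma'$ on block $b$. Let $\Delta(\xi)$ be the differential entropy gained by adding $\xi$ to $\Xi^{\sigma'}$ under $\pi$, and let $\Delta_M(\xi)$ be the same gain conditionally on $M$. Then
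\[
\Delta_M(\xi)-\Delta(\xi)=H(M\mid\Xi^{\sigma'}+\xi)-H(M\mid\Xi^{\sigma'}).
\]
Since $\Delta_M(\xi)=I(\xi;\Xi^{\sigma'}+\xi\mid M)$, the chain rule and data processing give $\Delta_M(\sum_b\xi_b)\le\sum_b\Delta_M(\xi_b)$. Therefore
\begin{equation}
H(M\mid\Xi^\sigma)\le\sum_bH(M\mid\Xi^{\sigma'}+\xi_b)+\Big[\sum_b\Delta(\xi_b)-\Delta\Big(\sum_b\xi_b\Big)\Big].
\label{eq:blocks}
\end{equation}

Among laws with Fisher information at most $p/\sigma'$, differential entropy is $\sqrt{p/\sigma'}$-Lipschitz in $W_2$, by the HWI inequality \citep{otto}. We may thus evaluate the bracket under $P$, at a cost $o(p)$. There it is at most $\frac\sigma2(J_{\sigma'}-J_\sigma)$, by de Bruijn's identity and because convolution decreases the Fisher information of each block.

Under $P$ each $\Xi_j$ has density at most $1$. The $W_2$ bound then shows that, under $\pi$, the expected number of coordinates at which $\Xi^{\sigma'}$ and $\Xi$ fall in different intervals is at most $(\sqrt{\sigma'}+4s\sigma'^{1/4})p+o(p)$. By Fano's inequality, each term of the first sum in \eqref{eq:blocks} is at most $\chi(\sigma')p+o(p)$, where $\chi(\sigma')\to0$ as $\sigma'\to0$. Comparing with \eqref{eq:loss},
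\[
\frac{\log N}{\kappa^2+1}\le\frac{B\chi(\sigma')}{\sigma}\,p+\frac{J_{\sigma'}-J_\sigma}2+o(p).
\]
Choose $1=\sigma_0>\dots>\sigma_k$ with $B\chi(\sigma_{j+1})\le\sigma_j/k$, and average over consecutive pairs. The right side becomes at most $(1+(1+\kappa)^2)p/k+o(p)$, and $k$ is arbitrary.
\end{proof}

In Scenarios 2 and 3, the conclusions of Theorem~\ref{thm:upper} therefore hold with $e^{\eps p}$ observations for every $\eps>0$, whatever the bounded response.

\section{Conclusion}
\label{sec:conclusion}

For categorical inputs, one number determines the exponential cost of learning subset-based sensitivity indices from observational data. If the inputs carry no erasure code of positive rate, subexponentially many observations suffice for every bounded response. If the largest rate is $\R>0$, then $e^{(\R+o(1))p}$ observations suffice, and they are necessary under subexponential selection bias with finitely many dummy inputs.

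Several questions remain. The lower bound concerns a reweighted distribution with dummy inputs, and we make no claim for the unmodified, known $\mu_p$. The results identify only the exponent, so they do not say which laws with $\R=0$ allow polynomial sample sizes. The metamodel \eqref{eq:erm} searches very large libraries and is not a practical algorithm. Finally, continuous inputs are covered only after binning. An exact exponent without binning would have to combine redundancy with the smoothness of the response.

\end{document}
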